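\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[ruled]{algorithm}
\usepackage{algpseudocode}

\newtheorem{prop}{Proposition}
\newtheorem{thm}{Theorem}
\theoremstyle{remark}
\newtheorem*{rem}{Remark}

\title{Non-convex relaxation and 1/2-approximation of the\\
chance-constrained binary knapsack problem: a short proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the chance-constrained binary knapsack problem (CKP) with $n$ independent normal item weights. Kim and Lee proved that its non-convex relaxation can be solved in $O(n^3\log n)$ time, has value at most twice the optimum, and yields a 1/2-approximate solution. We derive these three results from one short proposition: every point of the unit cube can be moved, at equal profit and with no increase in capacity use, onto one of $n^2$ explicit edges. The proof has no case analysis and lowers the running time to $O(n^2\log n)$. We also show that a 1/2-approximate solution alone needs no parametric search. It can be found from a single greedy order in $O(n\log n)$ time.
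\end{abstract}

\section{Introduction}

An instance of the binary knapsack problem (BKP) consists of items $N=\{1,\dots,n\}$ with profits $c_j>0$ and weights $a_j>0$, and a capacity $b>0$. The task is to find a most profitable set of items that fits. Its continuous relaxation is solved by packing items in order of weight per unit profit \citep{dantzig}. At most one item is split, and the better of that item and the set of fully packed items is a 1/2-approximate solution \citep{kellerer}.

In the chance-constrained binary knapsack problem (CKP), the weights are independent with distributions $\mathcal N(a_j,\sigma_j^2)$, and the chosen items must fit with probability at least $\rho\in[1/2,1)$. Put $v_j=(\Phi^{-1}(\rho)\sigma_j)^2\ge0$, where $\Phi$ is the standard normal distribution function, and write $u(S)=\sum_{j\in S}u_j$ for any vector $u$. The CKP then reads
\[
z_{OPT}=\max\{c(S): S\subseteq N,\ F(S)\le b\},\qquad F(S)=a(S)+\sqrt{v(S)}.
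\]
Items that do not fit on their own are deleted beforehand, so $F(\{j\})\le b$ for all $j$.

The CKP contains the BKP and is therefore NP-hard. \citet{goyal} gave a polynomial-time approximation scheme for it. \citet{han} and \citet{joung} developed pseudo-polynomial methods based on robust optimization.

Our subject is the \emph{non-convex relaxation}
\[
z_{NC}=\max\{c\cdot x: x\in[0,1]^n,\ g(x)\le b\},\qquad g(x)=a\cdot x+\sqrt{v\cdot x},
\]
which comes from a formulation of \citet{goyal}. If $x^S$ is the incidence vector of $S$, then $g(x^S)=F(S)$, so $z_{OPT}\le z_{NC}$. \citet{an09} solved a special case of this relaxation by parametric linear programming. \citet{kimlee} settled the general case. They solved it in $O(n^3\log n)$ time, proved $z_{NC}\le 2z_{OPT}$, and rounded its solution to a 1/2-approximate solution of the CKP. They also showed that it is at least as tight as the two other standard relaxations.

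Their proof first shows that the capacity constraint is tight at an optimum. It then builds an auxiliary fractional knapsack problem from the unknown optimal variance and matches its greedy solution with an optimum of the relaxation, treating zero variance separately. Finally, it fixes a tie-breaking rule and tracks the greedy permutation through all its reversals. The bound $z_{NC}\le2z_{OPT}$ rests on a further exchange argument for pairs of fractional variables.

In this paper we compare solutions at \emph{equal profit} instead of at full capacity. For a given profit there are only finitely many greedy solutions, so the best of them can be compared with all linearizations of $g$ at once. No optimal linearization has to be identified, or even to exist. Ties and zero variances then need no special treatment. The contributions are the following.
\begin{itemize}
\item We prove all four theorems of \citet{kimlee}, with $O(n^2\log n)$ in place of $O(n^3\log n)$ (Theorems \ref{thm:compare}--\ref{thm:approx}). Our Proposition \ref{prop:edge} and a scan over edges replace their Propositions 1, 2 and 6--9. Their pruning steps (Propositions 10 and 11) are not used either.
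\item We give an independent 1/2-approximation algorithm that avoids the relaxation, uses one greedy order, and runs in $O(n\log n)$ time (Theorem \ref{thm:fast}).
\end{itemize}

Several ingredients are known, although we prove what we use. Reducing a mean--standard deviation objective to a one-parameter family of linear ones goes back at least to \citet{ishii}; see also \citet{hassin}. We share with \citet{kimlee} the tangent bound on the square root, the fact that two items change order at most once, and the classical rounding step. \citet{holzhauser} follow the greedy order in a similar way for the parametric knapsack problem. \citet{hillestad} showed that a linear program with one reverse convex constraint has an optimum on an edge; the difficulty here is that the cube has $n2^{n-1}$ edges. The linear weights in Section \ref{sec:fast} come from the bin packing analysis of \citet{cohen}, and seeding a greedy algorithm with chosen items is due to \citet{sahni}.

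Section \ref{sec:compare} compares the relaxations, Section \ref{sec:solve} solves the non-convex one, Section \ref{sec:approx} gives the approximation algorithms, and Section \ref{sec:con} concludes. As in \citet{kimlee}, running times count arithmetic operations, comparisons and square roots.

\section{Comparison of three relaxations of the CKP}\label{sec:compare}

The \emph{convex relaxation} has value
\[
z_C=\max\Bigl\{c\cdot x: x\in[0,1]^n,\ a\cdot x+\sqrt{\textstyle\sum_j v_jx_j^2}\le b\Bigr\}.
\]
Let $\Pi=\{\pi\in\mathbb R^n:\pi(S)\le F(S)\text{ for all }S\subseteq N\}$. The \emph{polyhedral relaxation}, based on \citet{an08}, has value
\[
z_P=\max\{c\cdot x: x\in[0,1]^n,\ \pi\cdot x\le b\text{ for all }\pi\in\Pi\}.
\]
It is usually written with the extreme points of $\Pi$ only. This is equivalent: every coordinate is bounded above on $\Pi$, so for $x\ge0$ the maximum of $\pi\cdot x$ is attained at an extreme point.

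\begin{thm}\label{thm:compare}
The feasible sets of the non-convex, polyhedral and convex relaxations are nested in this order. In particular, $z_{NC}\le z_P\le z_C$.
\end{thm}
\begin{proof}
For $\pi\in\Pi$, the concave function $g(x)-\pi\cdot x$ is nonnegative at the vertices of the cube, hence on the whole cube. This gives the first inclusion.

Let $x$ be feasible for the polyhedral relaxation. Put $s=(\sum_jv_jx_j^2)^{1/2}$ and $\pi_j=a_j+v_jx_j/s$, with $\pi=a$ if $s=0$. By the Cauchy--Schwarz inequality, $\sum_{j\in S}v_jx_j\le s\sqrt{v(S)}$, so $\pi\in\Pi$. Hence $a\cdot x+s=\pi\cdot x\le b$.
\end{proof}

\section{An $O(n^2\log n)$ algorithm for the non-convex relaxation}\label{sec:solve}

We first restrict the relaxation to a few edges of the cube, and then scan these edges.

\subsection{Reformulation over edges of the cube}

For $t\notin S$, let $[S,t]=\{x^S+\theta x^{\{t\}}:0\le\theta\le1\}$ be the edge joining $x^S$ to $x^{S\cup\{t\}}$. Associate with item $j$ the line
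\[
r_j(\lambda)=(a_j+\lambda v_j)/c_j .
\]
Let $\Lambda$ be the set of all $\lambda>0$ except the finitely many at which two different lines cross. For $\lambda\in\Lambda$, the \emph{$\lambda$-order} lists the items by nondecreasing $r_j(\lambda)$, with identical lines listed by index. Let $S_t(\lambda)$ be the set of items that precede $t$, and let $E$ be the union of the edges $[S_t(\lambda),t]$ over all $t\in N$ and $\lambda\in\Lambda$.

For every $x\in[0,1]^n$ we have
\begin{equation}\label{eq:inf}
g(x)=\inf_{\lambda\in\Lambda}\Bigl\{(a+\lambda v)\cdot x+\frac1{4\lambda}\Bigr\}.
\end{equation}
Indeed, $\sqrt u\le\lambda u+1/(4\lambda)$ for $u\ge0$ by the arithmetic--geometric mean inequality, and the gap tends to $0$ as $\lambda\to1/(2\sqrt u)\in(0,\infty]$.

\begin{prop}\label{prop:edge}
For every $x\in[0,1]^n$ there is $y\in E$ with $c\cdot y=c\cdot x$ and $g(y)\le g(x)$.
\end{prop}
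\begin{proof}
The set $Y=\{y\in E:c\cdot y=c\cdot x\}$ is finite, because profit increases strictly along every edge. Fix $\lambda\in\Lambda$. Raise the coordinates from $0$ to $1$, one at a time in the $\lambda$-order, and stop when the profit equals $c\cdot x$. We stop at a point $y^\lambda\in Y$ on some edge $[S_t(\lambda),t]$. Since $c\cdot(x-y^\lambda)=0$,
\begin{equation}\label{eq:greedy}
(a+\lambda v)\cdot(x-y^\lambda)=\sum_{j\in N}c_j\bigl(r_j(\lambda)-r_t(\lambda)\bigr)\bigl(x_j-y^\lambda_j\bigr)\ge0.
\end{equation}
The inequality holds term by term: both brackets are nonpositive for $j$ before $t$, and both are nonnegative for $j$ after $t$. By \eqref{eq:inf} and \eqref{eq:greedy},
\[
\min_{y\in Y}g(y)\ \le\ g(y^\lambda)\ \le\ (a+\lambda v)\cdot y^\lambda+\frac1{4\lambda}\ \le\ (a+\lambda v)\cdot x+\frac1{4\lambda}.
\]
The left-hand side does not depend on $\lambda$, and the infimum of the right-hand side is $g(x)$.
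\end{proof}

Applied to an optimal $x$, Proposition \ref{prop:edge} shows that $E$ contains an optimal solution of the non-convex relaxation.

\subsection{Algorithm for the reformulated relaxation}

Fix $t$ and let $\lambda$ grow. An item $j$ enters or leaves $S_t(\lambda)$ exactly when its line crosses that of $t$, which happens at most once. Algorithm \ref{alg:scan} follows these changes. Here $\triangle$ is the symmetric difference, and to \emph{examine} an edge is to find its most profitable point with $g\le b$, if there is one.

\begin{algorithm}[ht]
\caption{Solving the non-convex relaxation}\label{alg:scan}
\begin{algorithmic}[1]
\State Number the items in lexicographically nondecreasing order of $(a_j/c_j,\,v_j/c_j)$.
\For{$t\in N$}
\State $S\gets\{1,\dots,t-1\}$; examine $[S,t]$.
\For{each $j$ such that $r_j$ crosses $r_t$ at some $q_j>0$, by nondecreasing $q_j$,}
\State $S\gets S\,\triangle\,\{j\}$; examine $[S,t]$.
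\EndFor
\EndFor
\State \Return the most profitable point $x^\star$ found.
\end{algorithmic}
\end{algorithm}

\begin{thm}\label{thm:solve}
Algorithm \ref{alg:scan} finds an optimal solution of the non-convex relaxation, with at most one fractional coordinate, in $O(n^2\log n)$ time.
\end{thm}
\begin{proof}
After line 1, the $\lambda$-order is $1,\dots,n$ for small $\lambda>0$. Hence, for every $\lambda\in\Lambda$,
\[
S_t(\lambda)=\{1,\dots,t-1\}\,\triangle\,\{j:0<q_j<\lambda\}.
\]
So every edge of $E$ is examined, however equal values $q_j$ are ordered. Only feasible points are recorded, and thus $x^\star$ is optimal by Proposition \ref{prop:edge}. It lies on an edge, so it has at most one fractional coordinate.

Both the profit and $g$ increase along $[S,t]$. If $F(S)>b$, the edge has no feasible point. Otherwise its best point has $\theta=\min\{1,\theta_0\}$, where $\theta_0\ge0$ solves
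\[
\sqrt{v(S)+v_t\theta}=b-a(S)-a_t\theta.
\]
This is the smaller root of the quadratic obtained by squaring. With running sums $a(S)$, $v(S)$ and $c(S)$, each edge therefore takes $O(1)$ time. There are $n+1$ sorts and at most $n^2$ edges. We store only the position of the best edge in the scan, and rebuild its set $S$ at the end.
\end{proof}

\begin{rem}
\citet{kimlee} phrase their result as the search for the best order $\tau(\delta)$, $\delta\ge0$, in which to fill the knapsack until $g=b$. We do not need this parameter, but an optimal value is $\delta=\sum_j\sigma_j^2x^\star_j$. To see this, note that \eqref{eq:greedy} holds for every $\lambda\ge0$ and every tie-breaking rule. If $v\cdot x^\star>0$, then $\tau(\delta)$ sorts the $r_j(\lambda)$ at $\lambda=1/(2\sqrt{v\cdot x^\star})$. If $v\cdot x^\star=0$, it begins with a block of items that have $v_j=0$, cover the support of $x^\star$, and are sorted by $r_j(0)$. Applying \eqref{eq:greedy} to $x^\star$ (on that block, in the second case) shows that filling in this order reaches profit $z_{NC}$ with $g\le g(x^\star)\le b$.
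\end{rem}

\section{1/2-approximation algorithms for the CKP}\label{sec:approx}

\subsection{Algorithm based on the non-convex relaxation}

Let $[S,t]$ be the edge on which $x^\star$ was found. Let $x^A$ be the more profitable of $\lfloor x^\star\rfloor$ and $x^{\{t\}}$.

\begin{thm}\label{thm:approx}
The vector $x^A$ is feasible for the CKP, is computed in $O(n^2\log n)$ time, and satisfies
\[
z_{OPT}\le z_{NC}\le2\,c\cdot x^A\le2z_{OPT}.
\]
Thus $x^A$ is a 1/2-approximate solution, and $z_{NC}$ is at most twice the optimum.
\end{thm}
\begin{proof}
The vector $\lfloor x^\star\rfloor$ is feasible because $g$ is increasing, and $x^{\{t\}}$ is feasible by assumption. Moreover, $z_{NC}=c\cdot x^\star\le c\cdot\lfloor x^\star\rfloor+c_t\le2\,c\cdot x^A$. The running time is that of Theorem \ref{thm:solve}.
\end{proof}

This completes the proof of the theorems of \citet{kimlee}.

\subsection{Algorithm based on a single greedy order}\label{sec:fast}

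If only the approximate solution is wanted, the single value $\lambda=1/b$ suffices. This subsection is independent of the preceding results. Put $w_j=a_j/b+v_j/b^2$. The following fact is taken from \citet{cohen}.

\begin{prop}\label{prop:sandwich}
Every set $S$ with $w(S)\le3/4$ is feasible, and every feasible set has $w(S)\le1$.
\end{prop}
\begin{proof}
With $s=\sqrt{v(S)}/b$ we have $F(S)/b=w(S)+s(1-s)$. The last term is at most $1/4$. If $S$ is feasible, then $s\le1$ and the term is nonnegative.
\end{proof}

Call item $j$ \emph{heavy} if $w_j>1/4$, and \emph{light} otherwise. List the light items by nonincreasing $c_j/w_j$. For a set $H$ of heavy items, let $P(H)$ be the shortest (possibly empty) prefix of this list with $w(H)+w(P(H))\ge1/2$, or the whole list if there is no such prefix. The \emph{candidates} are
\begin{itemize}
\item the sets $H\cup P(H)$ with $|H|\le1$, and
\item the set $B$ of the two most profitable items with $w_j\le3/8$ (all such items, if there are fewer than two).
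\end{itemize}

\begin{thm}\label{thm:fast}
The most profitable candidate is a 1/2-approximate solution of the CKP, and it can be found in $O(n\log n)$ time.
\end{thm}
\begin{proof}
A light item added to a weight below $1/2$ leaves it below $3/4$. So each candidate is a single item or has $w\le3/4$, and is feasible. Sorting, prefix sums and one binary search for each $H$ give the running time.

Let an optimal set consist of heavy items $H$ and light items $L$. Then $w(H)+w(L)\le1$, so $|H|\le3$. Let $H_1$ consist of a heaviest item of $H$ (or be empty if $H$ is), and put $H_2=H\setminus H_1$ and $P_i=P(H_i)$. We claim that $c(P_1)+c(P_2)\ge c(L)$.

This is clear if one of the prefixes is the whole list. Otherwise $w(P_1)+w(P_2)\ge1-w(H)\ge w(L)$. Let $\mu$ be the ratio $c_j/w_j$ of the first item after the longer prefix, and put $d=c-\mu w$. Then $d_j\ge0$ on the longer prefix and $d_j\le0$ on all other light items. So $d$ sums to at least $d(L)$ on the longer prefix and to at least $0$ on the shorter one. This gives
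\[
c(P_1)+c(P_2)-c(L)\ge\mu\bigl(w(P_1)+w(P_2)-w(L)\bigr)\ge0,
\]
as claimed. Hence $H_1\cup P_1$ or $H_2\cup P_2$ has profit at least $z_{OPT}/2$.

Both sets are candidates unless $|H|=3$. In that case the first is still a candidate, and $P_2=\emptyset$ because $w(H_2)>1/2$. Both items of $H_2$ have $w_j\le3/8$, since otherwise $w(H)>3/8+3/8+1/4=1$. Thus $c(B)\ge c(H_2\cup P_2)$.
\end{proof}

\section{Conclusion}\label{sec:con}

Comparing solutions at equal profit confines the non-convex relaxation of the CKP to at most $n^2$ edges of the cube. Its polynomial solvability, the factor-two bound and the 1/2-approximation all follow from this one fact. A 1/2-approximate solution can also be obtained from a single greedy order, although that method does not compute $z_{NC}$. We do not know whether $z_{NC}$ itself can be computed in subquadratic time.

\end{document}
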